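\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\e}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\numberwithin{equation}{section}

\begin{document}

\title{Equal weight cubature at the entropy rate $m^{-r}$, $r>1$,
for convex invariant classes on connected homogeneous spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $W$ be a convex class of continuous functions on a connected compact
homogeneous space, such as a torus or a sphere, and let $W$ be invariant under
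the group action. We prove that if the entropy numbers of $W$ in $L_2$ are at
most $n^{-r}(\log(n+1))^b$ with $r>1$, $b\ge0$, then for every $m$ there is a
cubature formula with $m$ knots and equal weights whose error on $W$ is at most
$C(r,b)m^{-r}(\log(m+1))^b$. The constant depends neither on the class nor on the
space. Convexity, invariance, connectedness and the condition $r>1$ are each
needed. For $r>1$ we deduce the same bound for equal weight discretization of the
square norm, both on such classes with the quasi-algebra property and on bounded
invariant classes whose Kolmogorov widths in $L_2$ decay at this rate. We also
obtain the sharp order $m^{-5/4}$ of approximation of the ball in $\R^3$ by sums
of $m$ segments of equal length.
\end{abstract}

\section{Introduction}

We study how well a function class can be integrated by formulas with equal
weights if we only know the size of the class. All functions are real. For a
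class $W$ of continuous functions on a compact space $\Omega$ with a probability
measure $\mu$ put
$$
\kappa_m^Q(W):=\inf_{\xi^1,\dots,\xi^m}\sup_{f\in W}
\Bigl|\int_\Omega f\,d\mu-\frac1m\sum_{j=1}^m f(\xi^j)\Bigr|,
$$
$$
er_m(W,L_q):=\kappa_m^Q(\{|f|^q:f\in W\}).
$$
The knots may coincide. The entropy number $\e_n(W,X)$ is the infimum of those
$\e$ for which $2^n$ balls of radius $\e$ in $X$ cover $W$. The Kolmogorov width
$d_n(W,X)$ is the error of best approximation of $W$ by $n$-dimensional
subspaces. Throughout the paper
$$
\omega(n):=n^{-r}(\log(n+1))^b,\qquad b\ge0 .
$$

Temlyakov \cite{T22}, continuing \cite{T19}, proved that for a uniformly bounded
class and $r<1/2$ the condition $\e_n(W,L_\infty)\le\omega(n)$ implies
$er_m(W,L_2)\le C\omega(m)$. Under a mild extra assumption he obtained the same
bound for $\kappa^Q_m(W)$, and also a version with the Kolmogorov widths. He asked
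whether these three results (Theorems 1.1, 4.4 and 6.1 of \cite{T22}) extend to
larger $r$.

There are two barriers. Independent random knots cannot give more than
$m^{-1/2}$. The second barrier, at $m^{-1}$, does not depend on the method. It
comes from the fact that the weights are multiples of $1/m$, and it appears
already for two-dimensional convex classes on the circle (see
Section~\ref{Disc}). However, the classes of mixed smoothness treated in
\cite{T22}, like most classes of periodic functions, are convex and invariant
under shifts. We show that these two properties remove the second barrier.

{\bf Invariant classes.} Unless we say otherwise, $\Omega$ is a \emph{connected}
compact metric space on which a compact metrizable group $G$ acts continuously
and transitively, and $\mu$ is the invariant probability measure. We write
$(gf)(x):=f(g^{-1}x)$ and call $W$ \emph{invariant} if $gW=W$ for all $g\in G$.
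Our main result is proved in Section~\ref{Main}.

\begin{Theorem}\label{T1}
Let $W\subset C(\Omega)$ be a convex invariant class such that
$$
\e_n(W,L_2)\le n^{-r}(\log(n+1))^b,\qquad r>1,\quad b\ge0,\quad n\in\N .
$$
Then
$$
\kappa_m^Q(W)\le C(r,b)\,m^{-r}(\log(m+1))^b,\qquad m\in\N .
$$
\end{Theorem}

The entropy is measured in $L_2$ rather than in the uniform norm, no logarithmic
factor is lost, and the constant does not depend on $\Omega$. No smoothness is
assumed; on $\T^d$, for instance, the significant frequencies of $W$ may lie
anywhere in $\Z^d$. With entropy in $L_2$ the theorem is false for $r\le1$. We do
not treat the range $1/2\le r\le1$ of Temlyakov's question.

In Section~\ref{App} we prove two theorems on discretization. As in \cite{T22},
$W$ has the \emph{quasi-algebra property} with parameter $a>0$ if $fh/a\in W$
whenever $f,h\in W$.

\begin{Theorem}\label{T2}
Let $r>1$, $b\ge0$, and let $W\subset C(\Omega)$ be invariant.

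{\rm(i)} If $W$ is convex, has the quasi-algebra property with parameter $a$, and
$\e_n(W,L_2)\le\omega(n)$ for all $n\in\N$, then
$er_m(W,L_2)\le aC(r,b)\omega(m)$.

{\rm(ii)} If $W$ lies in the unit ball of $L_2$ and $d_n(W,L_2)\le\omega(n)$ for
all $n\in\N$, then $\kappa_m^Q(W)+er_m(W,L_2)\le C(r,b)\omega(m)$.
\end{Theorem}

\begin{Theorem}\label{T3}
For every $m$ there are unit vectors $\xi^1,\dots,\xi^m\in\R^3$ such that
$$
\Bigl|\frac1m\sum_{j=1}^m|\ip{\xi^j}{y}|-\frac12\Bigr|\le Cm^{-5/4}
\qquad\text{for all unit vectors } y\in\R^3 .
$$
\end{Theorem}

Theorem \ref{T3} says that a ball in $\R^3$ is within $Cm^{-5/4}$ of a sum of $m$
segments of equal length. This order is optimal \cite{BLM}. To our knowledge, it
had been attained only with an extra logarithmic factor \cite{BL,Wa} or with
segments of different lengths \cite{Si}.

We comment on other earlier work. If arbitrary weights are allowed, integration
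errors are dominated by the Kolmogorov widths in $L_\infty$ (Novak \cite{No}), and
for $r>1/2$ by those in $L_2$ \cite{DKU}. Positive weights for Hilbert spaces are
studied in \cite{NSU}. The widths may be larger than the entropy numbers by a
power of $n$, and this happens in Theorem \ref{T3}. The bounds in terms of entropy
surveyed in \cite{KU} reach the entropy rate for $r<1/2$. For equal weights, Kane
\cite{Ka} constructed formulas with $O(N^2)$ knots which are exact on a given
invariant subspace of dimension $N$. Bondarenko, Radchenko and Viazovska
\cite{BRV} achieved $O(N)$ knots for polynomials on a fixed sphere.

In our proof a part of the knots is placed at pairs of points $x_s,y_s$. Moving
one knot from $x_s$ to $y_s$ changes the error functional by a certain vector. We
use connectedness to choose these vectors so that each is small relative to the
preceding ones, while together they absorb the error of rounding real weights to
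integers. The pairs are constructed in Section~\ref{Fin} with the tools of
Section~\ref{Rnd}. Their number is controlled by a determinant, which is estimated
through volumes in Section~\ref{Vol}.

By $C,c$ we denote positive constants, absolute unless parameters are indicated,
and $a_m\ll b_m$ means $a_m\le Cb_m$ with $C$ independent of $m$. The Euclidean
norm is $|\cdot|$, its unit ball is $\mathbb B$, and
$(u\otimes u)z:=\ip{z}{u}u$. Symmetric operators are compared as quadratic forms.

\section{Some results on rounding}\label{Rnd}

For a probability measure $P$ on a Euclidean space put
$$
\Delta_P(u):=\sup_S|P(S)-P(S+u)|.
$$
This quantity is convex in $P$. We have
$\Delta_{P\times P'}(u,u')\le\Delta_P(u)+\Delta_{P'}(u')$, and
$\Delta_{LP}(Lu)\le\Delta_P(u)$ for the image $LP$ of $P$ under a linear map $L$.
If $P$ has density $\psi^2$ with $\psi$ in the Sobolev space $H^1$, then by the
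Cauchy--Schwarz inequality
\begin{equation}\label{TV}
\Delta_P(u)\le\|\psi-\psi(\cdot+u)\|_2\le\|\partial_u\psi\|_2 .
\end{equation}
We call $P$ \emph{centered} if its barycenter exists and equals $0$.

The first lemma comes from the recent work on the Koml\'os problem by Guo, Fang and
Lu \cite{GFL}. We follow the proof of Karingula and Lovett \cite{KL} and observe
that it yields intervals, and not only signs.

\begin{Lemma}\label{L1}
Let $P$ be a probability measure with barycenter $p$ on a closed convex set $K$,
and let $\Delta_P(6u_j)\le1/3$, $j=1,\dots,k$. Then there are closed intervals
$I_j=I_j(y_1,\dots,y_{j-1})\subset[-3,3]$ of length $2$ such that
$p+\sum_jy_ju_j\in K$ whenever $y_j\in I_j$ for all $j$. In particular, this
inclusion holds for some signs $y_j=\pm1$.
\end{Lemma}

\begin{proof}
We use induction on $k$, in all dimensions at once. For $k=0$ the claim is
$p\in K$. Let $w:=3u_k$ and let $P_\pm$ be the translates of $P$ by $\pm w$. Put
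$$
P':=\tfrac12\max(P_+,P_-)\times\delta_0+\tfrac12\min(P_+,P_-)\times\delta_1,
$$
$$
K':=\{(z,\beta):\ \beta\ge0,\ \ z+(s\pm\beta)w\in K
\text{ for some } s \text{ with } |s|+\beta\le1\},
$$
where both signs are required. The set $K'$ is closed and convex, and $P'$ is a
probability measure on it. Its barycenter is $(p,\beta)$ with
$\beta=(1-\Delta_P(2w))/2\ge1/3$. Since
$$
|\max(s,t)-\max(s',t')|+|\min(s,t)-\min(s',t')|\le|s-s'|+|t-t'|,
$$
we have $\Delta_{P'}(u,0)\le\Delta_P(u)$. The induction hypothesis for the vectors
$(u_j,0)$, $j<k$, gives $I_1,\dots,I_{k-1}$ such that
$z:=p+\sum_{j<k}y_ju_j$ satisfies $(z,\beta)\in K'$. Hence $z+yu_k\in K$ for all
$y$ in a subinterval of $[-3,3]$ of length $6\beta\ge2$. Finally, every closed
subinterval of $[-3,3]$ of length $2$ contains $1$ or $-1$.
\end{proof}

The idea of the next lemma, a determinant weight combined with a matrix weighted
Poincar\'e inequality, is due to Akbas and Sra \cite{AS}. For inequalities of this
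kind see \cite{CE}. We give a complete proof of the statement that we need.

\begin{Lemma}\label{L2}
Let $a_1,\dots,a_k$ be vectors with $\sum_j|a_j|^2a_j\otimes a_j\le\tau^2I$,
$\tau>0$. Then the set $\{x\in\R^k:\|\sum_jx_j\,a_j\otimes a_j\|\le12\tau\}$
carries a centered probability measure $P$ with $\Delta_P(te_j)\le|t|$ for all
$t\in\R$ and all coordinate vectors $e_j$.
\end{Lemma}

\begin{proof}
We may assume $\tau=1/12$. Let $A_j$ be the block diagonal matrix with blocks
$a_j\otimes a_j$ and $-a_j\otimes a_j$. Put
$$
Y:=I-\sum_jx_jA_j,\qquad O:=\{x:Y>0\},\qquad Z:=Y^{-1}.
$$
Let $\psi$ be a multiple of $e^{-|x|^2/4}\det Y$ on $O$ and zero outside, with
$\|\psi\|_2=1$. It is an even function from $H^1$. Let $P$ have density $\psi^2$,
and let $\E$ denote the expectation with respect to $P$.

We first show that $M:=\E Z\le2I$. Consider the matrix weight $\Theta:=\psi^2Z$ and
put
$$
\Gamma_j:=\Theta^{-1}\partial_j\Theta=-(x_j+2\tr ZA_j)I+A_jZ .
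$$
For arbitrary vectors $\zeta_1,\dots,\zeta_k$ let
$T_{\alpha\beta\gamma}:=\sum_j(Z^{1/2}A_jZ^{1/2})_{\alpha\beta}
(Z^{1/2}\zeta_j)_\gamma$. From $\partial_lZ=ZA_lZ$ we get
\begin{align}
-\sum_{j,l}\ip{Z(\partial_l\Gamma_j)\zeta_j}{\zeta_l}
&=\sum_j\ip{Z\zeta_j}{\zeta_j}+2\sum T_{\alpha\beta\gamma}^2
-\sum T_{\alpha\beta\gamma}T_{\beta\gamma\alpha}\notag\\
&\ge\sum_j\ip{Z\zeta_j}{\zeta_j}.\label{curv}
\end{align}
Let $O'$ be a smooth bounded convex domain with closure in $O$. The operator
$\mathcal Lu:=\sum_j(\partial_j^2u+\Gamma_j\partial_ju)$ with the Neumann boundary
condition is self-adjoint for the norm $(\int_{O'}\ip{\Theta u}{u})^{1/2}$. It has
a complete system of smooth eigenfunctions, and its kernel consists of constants.
Let $\mathcal Lu=-\lambda u$, $\lambda>0$, and $\zeta_l:=\partial_lu$.
Differentiating the equation and integrating by parts, we obtain
\begin{align*}
\lambda\int_{O'}\sum_l\ip{\Theta\zeta_l}{\zeta_l}
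={}&\int_{O'}\sum_{j,l}\bigl(\ip{\Theta\partial_j\zeta_l}{\partial_j\zeta_l}
-\ip{\Theta(\partial_l\Gamma_j)\zeta_j}{\zeta_l}\bigr)\\
&-\int_{\partial O'}\sum_l\ip{\Theta\partial_\nu\zeta_l}{\zeta_l},
\end{align*}
where $\nu$ is the outer normal. Tangential differentiation of the boundary
condition $\sum_j\nu_j\zeta_j=0$ shows that the last integrand equals
$-\sum_{j,l}\mathrm{II}_{jl}\ip{\Theta\zeta_j}{\zeta_l}$, where
$\mathrm{II}\ge0$ is the second fundamental form. So it is nonpositive, and
(\ref{curv}) gives $\lambda\ge1$. Thus for smooth vector functions $F$
$$
\min_z\int_{O'}\ip{\Theta(F-z)}{F-z}
\le\int_{O'}\sum_j\ip{\Theta\partial_jF}{\partial_jF}.
$$
Take $F=Yw$ with a constant vector $w$ and let $O'$ exhaust $O$. Since $\E Y=I$,
this gives
$$
I-M^{-1}\le\sum_jA_jMA_j\le\tau^2\|M\|I .
$$
In particular $\|M\|\ne2$. The same holds if all $A_j$ are replaced by $sA_j$,
$0\le s\le1$. Since $Z\det Y$ is a polynomial, $M$ depends continuously on $s$, and
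$M=I$ for $s=0$. Hence $\|M\|<2$.

Now let $|w|=1$ and $q:=\ip{Zw}{w}$. Then $\E q^2<\infty$, because $q\det Y$ is a
polynomial. For $t\ge0$ the quantity $\E(1-tq)_+^2$ is proportional to the integral
of $e^{-|x|^2/2}\det(Y-tw\otimes w)^2$ over the set where $Y-tw\otimes w>0$. By
Pr\'ekopa's theorem it is log-concave in $t$. Its expansion at $t=0$ is
$1-2t\E q+t^2\E q^2+o(t^2)$, so $\E q^2\le2(\E q)^2\le8$. As $|a_j|^2\le\tau$, it
follows that $(\E(\tr ZA_j)^2)^{1/2}\le2\tau\sqrt8<1/2$. The density of $x_j$ is the
standard Gaussian density times an even log-concave function, so $\E x_j^2\le1$.
Since $\partial_j\psi=-(x_j/2+\tr ZA_j)\psi$, we get $\|\partial_j\psi\|_2\le1$, and
(\ref{TV}) completes the proof.
\end{proof}

From now on $\eta:=10^{-9}$. We combine the two lemmas with the standard halving
procedure (see \cite{LSV}). Estimates like (\ref{frame}) go back to Marcus, Spielman
and Srivastava \cite{MSS}; we need both conclusions for the same points.

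\begin{Proposition}\label{P1}
Let $\sigma$ be a positive measure of mass $k\in\N$ on a compact metric space $T$,
and let $u$ and $a$ be continuous maps from $T$ to Euclidean spaces. Assume that
$|a|^2\le\eta$ and $\int a\otimes a\,d\sigma\le6I$. Let $P$ be a centered probability
measure on a closed convex set $K$ with $\Delta_P(6u(s)-6u(t))\le1/6$ for all
$s,t\in T$. Then there are $t_1,\dots,t_k\in T$ such that
$\sum_ju(t_j)-\int u\,d\sigma\in K$ and
\begin{equation}\label{frame}
\Bigl\|\sum_{j=1}^ka(t_j)\otimes a(t_j)-\int a\otimes a\,d\sigma\Bigr\|\le\frac14 .
\end{equation}
\end{Proposition}

\begin{proof}
By the law of large numbers and compactness we may assume that $\sigma=\sigma_L$ is
a sum of $2^Lk$ point masses $2^{-L}$, provided we allow $7I$ in place of $6I$.
Suppose that $\sigma_l$, $l\ge1$, is a sum of $2^lk$ masses $2^{-l}$ and
$\int a\otimes a\,d\sigma_l\le8I$. Apply Lemma \ref{L2} to the corresponding vectors
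$2^{-l/2}a(t)$ with $\tau^2=8\eta2^{-l}$, and dilate the resulting measure by $72$.
This gives $P'$ with $\Delta_{P'}(6e_s-6e_t)\le1/6$.

Split the $2^lk$ points into pairs $\{s,t\}$ and apply Lemma \ref{L1} to $P\times P'$
and the vectors $(u(s)-u(t),e_s-e_t)$. With the signs obtained put
$\sigma_{l-1}:=\sigma_l+2^{-l}\sum\pm(\delta_s-\delta_t)$. This is a sum of
$2^{l-1}k$ masses $2^{1-l}$. The integral of $u$ has changed by an element of
$2^{-l}K$, and that of $a\otimes a$ by at most $864(8\eta2^{-l})^{1/2}$ in norm. The
sum of these numbers over $l\ge1$ is less than $1/4$. So the procedure can be
continued down to $\sigma_0$, which gives the required points.
\end{proof}

\section{A theorem for finite dimensional subspaces}\label{Fin}

Let $V\subset C(\Omega)$ be a finite dimensional invariant subspace of functions
with mean zero, equipped with the inner product of $L_2$. The group acts on $V$
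orthogonally and fixes only $0$. Define $v(x)\in V$ by $\ip{f}{v(x)}=f(x)$,
$f\in V$. Then
$$
v(gx)=gv(x),\qquad\int v\,d\mu=0,\qquad\int v\otimes v\,d\mu=I .
$$
An operator is called \emph{invariant} if it commutes with $G$. For a positive
definite operator $B$ we write $|u|_B:=\ip{B^{-1}u}{u}^{1/2}$. Put $c_0:=10^{-12}$.

\begin{Theorem}\label{T4}
Let $K\subset V$ be a compact convex invariant set and let $B_0$ be a positive
definite invariant operator. Assume that $K$ carries a centered probability measure
$P$ with $\Delta_P(u)\le|u|_{B_0}$ for all $u\in V$, and that
\begin{equation}\label{det}
\log\det(I+mB_0^{-1})\le c_0m .
\end{equation}
Then there are $\xi^1,\dots,\xi^m\in\Omega$ with $\sum_{j=1}^mv(\xi^j)\in7K$.
\end{Theorem}

We keep these assumptions to the end of the section. The second part of the next
lemma passes each rounding error on to the digits that are rounded later, as is
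done in sigma-delta quantization \cite{DD}; compare also \cite{BS}.

\begin{Lemma}\label{L3}
Let $w_1,\dots,w_k\in V$ and $A_s:=B_0+\sum_{i\le s}w_i\otimes w_i$.

{\rm(a)} The set $K+\sum_s[-1,1]w_s$ carries a centered probability measure $P'$
with $\Delta_{P'}(u)\le2|u|_{A_k}$ for all $u\in V$.

{\rm(b)} Assume that $|w_s|_{A_{s-1}}\le1/36$ for all $s$. Then for any real
$t_1,\dots,t_k$ there are integers $n_s$ with $|n_s-t_s|\le4$ and
$\sum_s(n_s-t_s)w_s\in K$.
\end{Lemma}

\begin{proof}
Let $\widetilde P$ be the product of $P$ and the measure with density
$\prod_i\cos^2(\pi h_i/2)$ on $[-1,1]^k$. By (\ref{TV}),
$$
\Delta_{\widetilde P}(u',h)\le|u'|_{B_0}+\tfrac\pi2|h|
\le2(|u'|_{B_0}^2+|h|^2)^{1/2}.
$$
Given $u\in V$ and $s$, put $u':=B_0A_s^{-1}u$ and $h_i:=\ip{A_s^{-1}u}{w_i}$,
$i\le s$. Then
\begin{equation}\label{rep}
u=u'+\sum_{i\le s}h_iw_i,\qquad|u'|_{B_0}^2+|h|^2=|u|_{A_s}^2 .
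\end{equation}
For (a) take the image of $\widetilde P$ under the map
$(u',h)\mapsto u'+\sum h_iw_i$.

For (b) write $w_s=w_s'+\sum_{i<s}h_{si}w_i$ according to (\ref{rep}), and put
$h_{si}:=0$ for $i\ge s$. Lemma \ref{L1} applies to $\widetilde P$ and the vectors
$(w'_s,(h_{si})_i)$, which we take in the order $s=k,k-1,\dots,1$. When the $y_p$,
$p>s$, are known, choose $y_s$ in its interval so that
$$
n_s:=t_s+y_s-\sum_{p>s}y_ph_{ps}\in\Z .
$$
Then $\sum_s(n_s-t_s)w_s=\sum_sy_sw_s'\in K$. Moreover, $|y_s|\le3$ and
$|\sum_py_ph_{ps}|\le1$.
\end{proof}

The knots placed at the pairs $x_s,y_s$ must be compensated by a positive measure
of mass less than $m$. The next lemma serves this purpose. Let
$\mathcal M:=\conv v(\Omega)$ and note that $0\in\mathcal M$.

\begin{Lemma}\label{L4}
The set $K+(m/10)\mathcal M$ carries a centered probability measure $P_1$ with
$\Delta_{P_1}(u)\le2t\sqrt\eta$ for all $u\in t\conv(\pm\mathcal M)$, $t>0$.
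\end{Lemma}

\begin{proof}
Put $D_0:=B_0$. As long as possible choose $z_l\in\Omega$ with
$|v(z_l)|^2_{D_{l-1}}>\eta$ and put $D_l:=D_{l-1}+v(z_l)\otimes v(z_l)$. The average
of $gD_lg^{-1}$ over $G$ is $B_0+lI$. By concavity of $\log\det$,
$$
l\log(1+\eta)\le\log\det(B_0^{-1}D_l)\le\log\det(I+lB_0^{-1}).
$$
By (\ref{det}) the process stops at some $l\le m/20$, and then
$|v(x)|_{D_l}^2\le\eta$ for all $x$. A translate $P'$ of the measure from Lemma
\ref{L3}(a) is carried by
$K+\sum_{i\le l}[0,2]v(z_i)\subset K+(m/10)\mathcal M$ and satisfies the required
estimate. Both properties pass to $P_1:=\int_GgP'\,dg$. The barycenter of $P_1$ is
fixed by $G$, so it is $0$.
\end{proof}

\begin{Proposition}\label{P2}
There are $k\le m/20$ and points $x_s,y_s\in\Omega$, $s=1,\dots,k$, such that for
$w_s:=v(y_s)-v(x_s)$ and $A_s$ as in Lemma \ref{L3}
\begin{equation}\label{chain}
|w_s|^2_{A_{s-1}}\le200\eta,\qquad
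|v(x)-v(y)|^2_{A_k}\le200\eta\quad\text{for all } x,y\in\Omega,
\end{equation}
\begin{equation}\label{fair}
-\sum_{s=1}^k(v(x_s)+v(y_s))\in K+(m/10)\mathcal M .
\end{equation}
\end{Proposition}

\begin{proof}
{\it Step 1. A chain of orbits.} Fix $o\in\Omega$ and suppose that an invariant
operator $B_{i-1}$ has been constructed. If $|v(y)-v(o)|^2_{B_{i-1}}\le\eta$ for all
$y$, we stop. Otherwise, since $\Omega$ is connected, there is $o_i\in\Omega$ such
that $u_i:=v(o_i)-v(o)$ satisfies $|u_i|^2_{B_{i-1}}=\eta$. Put
$$
S_i:=\int_Ggu_i\otimes gu_i\,dg,\qquad B_i:=B_{i-1}+S_i .
$$
We have $\tr(B_{i-1}^{-1}S_i)=\eta$ and $S_i\le4I$. Hence for $i\le m$
$$
i\log(1+\eta)\le\log\det(B_0^{-1}B_i)\le\log\det(I+4mB_0^{-1})\le4c_0m .
$$
So we stop after $k\le m/20$ steps, and by invariance $|v(x)-v(y)|^2_{B_k}\le\eta$
for all $x,y$. If $k=0$, we are done. Otherwise we shall replace the $k$ orbits by
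$k$ pairs of points, and we must control all the partial sums $B_i$ at once.

{\it Step 2. A Hardy inequality.} Put $R_l:=(B_{l-1}^{-1}-B_l^{-1})^{1/2}$ for
$1\le l\le k$, and $R_{k+1}:=B_k^{-1/2}$. Then $\sum_{l>i}R_l^2=B_i^{-1}$. Since
$S_l\le B_{l-1}$,
\begin{equation}\label{R}
\tfrac12S_l\le B_{l-1}R_l^2B_{l-1}\le S_l\quad(l\le k),\qquad
R_lB_{l-1}R_l\le I\quad(l\le k+1).
\end{equation}
Let $\sigma$ be the product of the counting measure and the Haar measure on
$T:=\{1,\dots,k\}\times G$. For $\phi=(\phi_l)\in V^{k+1}$ put
$z_i:=\sum_{l>i}R_l\phi_l$, and define $a:T\to V^{k+1}$ by
$$
\ip{a(i,g)}{\phi}:=\ip{gu_i}{z_i}.
$$
Then $|a(i,g)|^2=|gu_i|^2_{B_i}\le\eta$. We claim that
\begin{equation}\label{Hardy}
H:=\ip{B_0z_0}{z_0}+\int\ip{a}{\phi}^2d\sigma\le6|\phi|^2 .
\end{equation}
The integral equals $\sum_{i=1}^k\ip{S_iz_i}{z_i}$. Summation by parts, with
$z_{k+1}=0$, and (\ref{R}) give
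$$
H=\sum_{l=1}^{k+1}\bigl(2\ip{B_{l-1}z_l}{R_l\phi_l}
+\ip{B_{l-1}R_l\phi_l}{R_l\phi_l}\bigr)\le2\sqrt H\,|\phi|+|\phi|^2,
$$
which implies (\ref{Hardy}).

{\it Step 3. Selection of the pairs.} Apply Proposition \ref{P1} to $a$, to
$u(i,g):=-v(go)-v(go_i)$ and to the measure $P_1$ from Lemma \ref{L4}. This is
possible because $48\sqrt\eta\le1/6$. We get points $(i_s,g_s)\in T$,
$s=1,\dots,k$, which we order so that $i_1\le\dots\le i_k$. Put $x_s:=g_so$,
$y_s:=g_so_{i_s}$ and $a_s:=a(i_s,g_s)$. Since $\int u\,d\sigma=0$, we have
(\ref{fair}). We shall prove that
\begin{equation}\label{prefix}
\widetilde B_j:=B_0+\sum_{s:\,i_s\le j}w_s\otimes w_s\ge B_j/200,
\qquad j=0,\dots,k .
\end{equation}
This gives (\ref{chain}), because $A_{s-1}\ge\widetilde B_{i_s-1}$ and
$A_k=\widetilde B_k$.

Fix $j$ and $f\in V$. Let $E:=\ip{B_jf}{f}$ and
$\widetilde E:=\ip{\widetilde B_jf}{f}$. Define $\phi,\phi'\in V^{k+1}$ by
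$$
\phi_l:=R_lB_jf\quad(l>j),\qquad\phi'_l:=R_lB_{l-1}f\quad(l\le j),
$$
the other components being zero. The corresponding sequences satisfy $z_i=f$ for
$i\le j$ and $z_i'=0$ for $i\ge j$. Also $|\phi|^2=E$ and, by (\ref{R}),
$$
\tfrac12(E-\widetilde E)\le\tfrac12\ip{(B_j-B_0)f}{f}\le|\phi'|^2\le E .
$$
Changing the order of summation, we find
$$
\ip{B_0f}{z_0'}+\int\ip{a}{\phi}\ip{a}{\phi'}\,d\sigma
=\sum_{l\le j}\ip{B_{l-1}f}{R_l\phi'_l}=|\phi'|^2 .
$$
Now (\ref{frame}), the Cauchy--Schwarz inequality and (\ref{Hardy}) yield
\begin{align*}
|\phi'|^2-E/4&\le\ip{B_0f}{z_0'}+\sum_{s:\,i_s<j}\ip{w_s}{f}\ip{a_s}{\phi'}\\
&\le\widetilde E^{1/2}\Bigl(\ip{B_0z_0'}{z_0'}+\sum_s\ip{a_s}{\phi'}^2\Bigr)^{1/2}
\le(7E\widetilde E)^{1/2}.
\end{align*}
Thus $E/4\le\widetilde E/2+(7E\widetilde E)^{1/2}$, and so $\widetilde E\ge E/200$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
Place five knots at each of the points $x_s,y_s$ from Proposition \ref{P2}. There
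remain $m':=m-10k\ge m/2$ knots. By (\ref{fair}) there is a positive measure $\sigma$
on $\Omega$ of mass $m'$ such that
$$
5\sum_s(v(x_s)+v(y_s))+\int v\,d\sigma\in5K .
$$
Apply Proposition \ref{P1} to $\sigma$, $u=v$, $a=0$ and the measure from Lemma
\ref{L3}(a). This is possible by (\ref{chain}), since $12\sqrt{200\eta}\le1/6$. We
obtain $m'$ further knots such that the sum of $v$ over all $m$ knots lies in
$6K-\sum_st_sw_s$ for some $t_s\in[-1,1]$.

By (\ref{chain}) and Lemma \ref{L3}(b) there are integers $|n_s|\le5$ with
$\sum_s(n_s-t_s)w_s\in K$. Change the multiplicities of $x_s$ and $y_s$ to $5-n_s$
and $5+n_s$. The number of knots is still $m$, and the sum now lies in $7K$.
\end{proof}

\section{A connection to volumes}\label{Vol}

To apply Theorem \ref{T4} we need measures on convex bodies which change little
under shifts. For $\psi\in H^1(\R^n)$ put $J(\psi):=\int\nabla\psi\otimes\nabla\psi$.
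Let $\gamma_Q$ be the centered Gaussian measure with covariance $Q$, and
$\gamma:=\gamma_I$. Let $N(K,L)$ be the least number of translates of $L$ which cover
$K$. We use three known results on a convex body $K=-K\subset\R^n$.

\begin{itemize}
\item[(A)] (Pisier \cite{Pi}, Ch.~7.) There is a centered ellipsoid $D$ such that
$N(K,tD)$ and $N(D,tK)$ are at most $\exp(Cnt^{-4/3})$ for $t\ge1$. By the volume
bound for coverings this extends to all $t>0$ with another $C$.
\item[(B)] (Cordero-Erausquin, Fradelizi and Maurey \cite{CFM}.) For every symmetric
matrix $A$ the function $s\mapsto\gamma(e^{sA}K)$ is log-concave.
\item[(C)] (Bourgain and Milman \cite{BM}.) The polar body satisfies
$\vol(K)\vol(K^\circ)\ge c^n\vol(\mathbb B)^2$.
\end{itemize}

Without the group, the following lemma is a reverse Faber--Krahn inequality of the
kind proposed by Naor \cite{Na}. We do not know a reference for it and give a proof.
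The first step is the argument of Kuelbs and Li \cite{KuL}.

\begin{Lemma}\label{L5}
Let a convex body $K=-K\subset\R^n$ be invariant under a compact group $G$ of
orthogonal maps. There is an even $G$-invariant function $\psi\in H^1(\R^n)$,
supported in $K$, such that $\|\psi\|_2=1$ and
$(\det J(\psi))^{1/n}\le C\vol(K)^{-2/n}$.
\end{Lemma}

\begin{proof}
{\it Step 1.} Write the ellipsoid from (A) as $D=\sqrt n\,Q^{1/2}\mathbb B$. Then
$\vol(K)^{2/n}\le C(\det Q)^{1/n}$. We claim that
\begin{equation}\label{ball}
\varphi(t):=-\log\gamma_Q(tK)\le Cnt^{-4},\qquad t>0 .
\end{equation}
We may assume $Q=I$. By the Gaussian isoperimetric inequality,
$\gamma(tK+\lambda\mathbb B)\ge1/2$ for $\lambda=(2\varphi(t))^{1/2}$. This set is
covered by $N(\lambda\mathbb B,tK)$ translates of $2tK$, and each of them has measure
at most $\gamma(2tK)$. So
$$
\varphi(2t)\le\log2+Cn\bigl(\varphi(t)/(nt^2)\bigr)^{2/3}.
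$$
Define $t_0$ by $\varphi(t_0)=2\log2$, and let $M:=\sup_{t\le t_0}t^4\varphi(t)/n$.
This is finite, because $\varphi(t)=O(\log(1/t))$ as $t\to0$. The last inequality,
used for $2t\le t_0$, gives $M\le CM^{2/3}$. This proves (\ref{ball}) for $t\le t_0$
and shows that $t_0^4\le Cn$. Since $\gamma(t_0K)=1/4$, we have
$t_0K\supset c\mathbb B$, and hence $st_0K\supset t_0K+c(s-1)\mathbb B$ for $s\ge1$.
The isoperimetric inequality gives $\varphi(st_0)\le Cs^{-4}$, which completes the
proof of (\ref{ball}).

{\it Step 2.} Consider all positive definite matrices which have the same determinant
as $Q$ and satisfy (\ref{ball}) with the same constant. By (B) this closed set is
convex with respect to the geodesics $s\mapsto Q^{1/2}e^{2sA}Q^{1/2}$ of the manifold
of positive definite matrices. This manifold is complete, simply connected and of
nonpositive curvature, so the set has a unique point nearest to $I$. The isometries
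$Q\mapsto gQg^{-1}$, $g\in G$, preserve the set and fix $I$. Hence we may assume that
$Q$ commutes with $G$. After the change of variables by $Q^{1/2}$ we may assume that
$Q=I$ and $\vol(K)^{1/n}\le C$.

{\it Step 3.} Let $p_t$ be the density of $\gamma_{tI}$. Put $K_0:=K$ and
$K_{j+1}:=K_j+2^{-j/8}K$, so that $K_j\subset CK$. Let $\theta_j$ be the norm of the
positive operator with kernel $p_{2^{-j}}(x-y)$ on $L_2(K_j)$. The inequality
$p_1(x-y)\ge(2\pi)^{-n/2}e^{-|x|^2-|y|^2}$ gives
$\theta_0\ge2^{-n}\gamma(2K)\ge e^{-Cn}$. For $t=2^{-j}$ and $x,y\in K_j$ we have
\begin{align*}
\int_{K_{j+1}}p_{t/2}(x-z)p_{t/2}(z-y)\,dz
&=p_t(x-y)\,\gamma_{tI/4}\Bigl(K_{j+1}-\frac{x+y}2\Bigr)\\
&\ge p_t(x-y)\,\gamma(2^{1+3j/8}K).
\end{align*}
By (\ref{ball}), $\theta_{j+1}^2\ge\theta_j\exp(-Cn2^{-3j/2})$. So
$-2^j\log\theta_j$ grows by at most $Cn2^{-j/2}$ at step $j$, and
$\theta_j\ge1-Cn2^{-j}$ for all $j$. Therefore there are $\psi_j$, supported in $CK$,
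with $\|\psi_j\|_2=1$ and
$$
\int2^j\bigl(1-e^{-2^{-j}|\zeta|^2/2}\bigr)|\widehat\psi_j(\zeta)|^2d\zeta\le Cn,
$$
where the Fourier transform is unitary. This bound makes the tails of
$\widehat\psi_j$ uniformly small, so the sequence is precompact in $L_2$. By Fatou's
lemma a limit point satisfies $\int|\nabla\psi|^2\le Cn$. A dilation by a constant
factor moves its support into $K$. Finally, replace $\psi^2$ by its average over the
maps $\pm g$, $g\in G$. This does not increase $\int|\nabla\psi|^2$. Hence
$(\det J(\psi))^{1/n}\le\tr J(\psi)/n\le C$.
\end{proof}

\begin{Lemma}\label{L6}
Let a convex set $F=-F\subset\R^n$ be invariant under a compact group $G$ of
orthogonal maps, and let it be covered by $4^n$ balls of radius $\delta$. Then there
are an even function $\psi\in H^1$ with $\|\psi\|_2=1$, supported in
$(F+\delta\mathbb B)^\circ$, and an invariant subspace $Y$ with $\dim Y\ge n/2$, such
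that
$$
\|\partial_u\psi\|_2\le C\sqrt n\,\delta|u|,\qquad u\in Y .
$$
\end{Lemma}

\begin{proof}
Let $K:=(F+\delta\mathbb B)^\circ$. We have
$\vol(F+\delta\mathbb B)\le(8\delta)^n\vol(\mathbb B)$, so (C) gives
$\vol(K)^{1/n}\ge c/(\sqrt n\,\delta)$. Take $\psi$ from Lemma \ref{L5}, and let
$\lambda_1,\dots,\lambda_n$ be the eigenvalues of the invariant operator
$J(\psi)/(n\delta^2)$. Then $\sum\log\lambda_i\le Cn$. For a unit vector $e$,
integration by parts gives $1\le4\|\partial_e\psi\|_2^2\int\ip{x}{e}^2\psi^2dx$.
Since $K\subset\delta^{-1}\mathbb B$, it follows that $\sum\lambda_i^{-1}\le4n$. Thus
$\sum\max(\log\lambda_i,0)\le(C+4)n$, and at least half of the $\lambda_i$ do not
exceed $e^{2C+8}$. Let $Y$ be the sum of the corresponding eigenspaces.
\end{proof}

\section{Proof of Theorem \ref{T1}}\label{Main}

In this and the next section constants may depend on $r$ and $b$. Let $W_0$ be the
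closure of $W-W$ in $L_2$. It is convex, symmetric and invariant, and it is covered by
$4^n$ balls of radius $3\omega(n)$ for every $n$. Let $V$ be a subspace as in
Section~\ref{Fin}. We first find knots such that
\begin{equation}\label{goal}
\Bigl|\frac1m\sum_{j=1}^mf(\xi^j)\Bigr|\le C\omega(m),\qquad f\in W_0\cap V .
\end{equation}

Put $U_1:=V$. If $U_i\ne\{0\}$, let $n_i:=\dim U_i$ and apply Lemma \ref{L6} to the
orthogonal projection of $W_0$ onto $U_i$, with $\delta=3\omega(n_i)$. We obtain an
invariant subspace $Y_i\subset U_i$ and a function $\psi_i$ on $U_i$. It is supported
in a compact convex invariant set $K_i\subset U_i$ such that $|\ip{f}{z}|\le1$ for
$f\in W_0$, $z\in K_i$. Let $U_{i+1}$ be the orthogonal complement of $Y_i$ in $U_i$.
Then $n_{i+1}\le n_i/2$, and $V$ is the orthogonal sum of the $Y_i$.

Let $\Lambda\ge1$ be a constant to be chosen, and put
$$
s_i:=n_i/m,\qquad\alpha_i:=\min(s_i,s_i^{-1})^{(r-1)/4},\qquad
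\tau_i:=\Lambda m\omega(m)\alpha_i .
$$
The sequence $s_i$ is lacunary, so $\sum\alpha_i\le C$. Let $K:=\sum\tau_iK_i$, and let
$P$ be the image of the measure with density $\prod\psi_i(z_i)^2$ under the map
$(z_i)\mapsto\sum\tau_iz_i$. It is a centered measure on $K$. For $u=\sum u_i$ with
$u_i\in Y_i$ we apply (\ref{TV}) to $\prod\psi_i$ and the shift $(u_i/\tau_i)_i$. The
mixed terms vanish, because $\int\psi_i\,\partial_{u_i}\psi_i=0$. Hence
$$
\Delta_P(u)^2\le\sum_iCn_i\omega(n_i)^2\tau_i^{-2}|u_i|^2=:|u|_{B_0}^2 ,
$$
which defines an invariant operator $B_0$. Since
$\omega(n_i)/\omega(m)\le Cs_i^{-r}\alpha_i^{-1}$,
$$
\frac1m\log\det(I+mB_0^{-1})
\le\sum_is_i\log\bigl(1+C\Lambda^{-2}s_i^{1-2r}\alpha_i^{-4}\bigr).
$$
For $s_i\ge1$ we have $s_i^{1-2r}\alpha_i^{-4}=s_i^{-r}$, and the $i$th term is at most
$C\Lambda^{-2}s_i^{1-r}$. For $s_i<1$ we have
$s_i^{1-2r}\alpha_i^{-4}\le s_i^{-3r}$. The inequality $\log(1+x)\le6rx^{1/(6r)}$ then
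bounds the term by $C\Lambda^{-1/(3r)}s_i^{1/2}$. As $r>1$, the sum is at most
$C\Lambda^{-1/(3r)}$. So (\ref{det}) holds for a suitable $\Lambda=\Lambda(r,b)$.
Theorem \ref{T4} gives knots with $\sum v(\xi^j)\in7K$. For $f\in W_0\cap V$ we get
$|\sum f(\xi^j)|\le7\sum\tau_i$, which is (\ref{goal}).

It remains to remove $V$. By the Peter--Weyl theorem there is an approximate identity
$\chi_N\ge0$ on $G$ consisting of matrix coefficients of finite dimensional
representations. The operators $T_Nf:=\int_G\chi_N(g)\,gf\,dg$ have ranges in finite
dimensional invariant subspaces, and $T_Nf\to f$ uniformly for $f\in C(\Omega)$.
Choose subspaces $V_1\subset V_2\subset\cdots$ as above such that $V_N$ contains all
functions $T_Nf-\int f\,d\mu$.

If $f\in W$, then $T_Nf$ and the constant $\int f\,d\mu=\int_Ggf\,dg$ lie in the
closure of $W$. So their difference lies in $W_0\cap V_N$. Take knots satisfying
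(\ref{goal}) for $V_1,V_2,\dots$, and let $(\xi^j)$ be a limit point of these tuples
in $\Omega^m$. Then
$$
\Bigl|\frac1m\sum_{j=1}^mT_Nf(\xi^j)-\int f\,d\mu\Bigr|\le C\omega(m)
$$
for all $N$ and all $f\in W$. We let $N\to\infty$. \qed

\section{Results on discretization}\label{App}

\begin{proof}[Proof of Theorem \ref{T2}]
In case (i) we have $er_m(W,L_2)\le a\kappa^Q_m(W)$, as observed in \cite{T19}, and
Theorem \ref{T1} applies.

We turn to (ii). The class $\conv W$ has the same widths as $W$. Carl's inequality
\cite{Ca},
$$
n^r\e_n\le C(r)\max_{1\le k\le n}k^rd_{k-1},
$$
gives $\e_n(\conv W,L_2)\ll\omega(n)$. By Theorem \ref{T1},
$\kappa_m^Q(W)\ll\omega(m)$. By the same theorem it remains to prove that
\begin{equation}\label{sq}
\e_n(\conv\{f^2:f\in W\},L_2)\ll\omega(n).
\end{equation}

Let $\Pi$ be an orthogonal projection of rank at most $n$ with
$\|f-\Pi f\|_2\le2\omega(n)$ on $W$. The operator $\overline\Pi:=\int_Gg\Pi g^{-1}dg$
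satisfies the same estimate. It is nonnegative and has trace at most $n$. So the sum
of its eigenspaces with eigenvalues above $1/2$ is an invariant subspace of dimension
at most $2n$ which approximates $W$ with error $4\omega(n)$. In this way we get
invariant subspaces $X_0\subset X_1\subset\cdots$ with $\dim X_i\le2^{i+2}$, and for
$f\in W$
$$
f=\sum_{i\ge0}f_i,\qquad f_i\in X_i,\qquad\|f_i\|_2\ll\omega(2^i).
$$
The spaces $X_i$ consist of continuous functions. By invariance the squares of an
orthonormal basis of $X_i$ add up to $\dim X_i$ at every point. In particular, the
series converges uniformly.

For $i\le j$ let $F_{ij}$ be the convex hull of the products $fh$, where $f$ and $h$
run over the unit balls of $X_i$ and $X_j$. Let $p\le q$ be the dimensions of these
spaces. Apply the canonical Gaussian process on $L_2$ to the products of their
orthonormal basis functions. This gives a Gaussian $p\times q$ matrix $Z$ with
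$\E ZZ^T=qI$ and $\E Z^TZ=pI$, and the supremum of the process over $F_{ij}$ is
$\|Z\|$. Let $Z'$ be an independent copy of $Z$. Wick's formula gives
$$
\E\|Z\|^4\le\E\tr\bigl((ZZ^T)^2\bigr)
=pq^2+p^2q+\E\tr\bigl((Z{Z'}^T)^2\bigr)\le3pq^2 .
$$
By Sudakov's inequality, $\e_k(F_{ij},L_2)\ll2^{i/4+j/2}(k+1)^{-1/2}$ for $k\ge0$.
Since $F_{ij}$ has dimension at most $2^{i+j+4}$, the volume bound for coverings gives
exponential decay in $k/2^{i+j}$ for larger $k$. Thus for every $\rho\ge1/2$
$$
\e_k(F_{ij},L_2)\le C(\rho)\,2^{-i/4}\bigl(2^{i+j}/(k+1)\bigr)^\rho,\qquad k\ge0 .
$$

The set in (\ref{sq}) lies in the closure of
$\sum_{i\le j}C\omega(2^i)\omega(2^j)F_{ij}$. Let $n=2^\nu$, $t:=i+j-\nu$ and
$k_{ij}:=\lfloor n2^{-(i+|t|)/(16r)}\rfloor$. Then $\sum k_{ij}\ll n$. Taking
$\rho=1/2$ for $t\ge0$ and $\rho=2r$ for $t<0$, we obtain
$$
\omega(2^i)\omega(2^j)\,\e_{k_{ij}}(F_{ij},L_2)
\ll\omega(n)(i+1)^b(|t|+1)^b\,2^{-i/8-3|t|/8}.
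$$
Summation over $i$ and $t$ proves (\ref{sq}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
We use a special case of a theorem of Siegel and Xu \cite{SX}. Suppose that a subset of
a Hilbert space is the image of a compact smooth $d$-dimensional manifold under a map
of H\"older class $C^s$. Then the entropy numbers of its absolutely convex hull are
$\ll n^{-1/2-s/d}$.

Consider the map $y\mapsto|\ip{\cdot}{y}|$ from the sphere $S^2$ to $L_2(S^2)$. Its
derivative in the direction $h$ is $\ip{\cdot}{h}\operatorname{sign}\ip{\cdot}{y}$. The
signs for $y$ and $y'$ differ on a set of measure $\ll|y-y'|$, so the map is of class
$C^{3/2}$. Hence the rotation invariant class $\conv\{|\ip{\cdot}{y}|:y\in S^2\}$ has
entropy numbers $\ll n^{-5/4}$ in $L_2$. We apply Theorem \ref{T1} and note that
$\int_{S^2}|\ip{x}{y}|\,d\mu(x)=1/2$.
\end{proof}

\section{Discussion}\label{Disc}

The exponent $r$ in the conclusion of Theorem \ref{T1} cannot be increased, as the
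univariate Sobolev classes show. We now check that each assumption is needed.

{\bf Invariance.} Fix $m$. Take a continuous function $0\le f\le1$ on $\T$ with
$\int f\,d\mu=1/(2m)$ and $\int f(1-f)\,d\mu\le1/(16m)$. Let $W$ be the absolutely
convex hull of $f$ and $f(1-f)$. Then $\e_n(W,L_\infty)\le C2^{-n/2}$ with $C$
independent of $m$. Suppose that some knots give an error less than $1/(16m)$ on $W$.
Then $\sum f(\xi^j)(1-f(\xi^j))<1/8$, so $\sum f(\xi^j)$ is within $1/4$ of an integer.
But this sum is also within $1/16$ of $1/2$. Hence $\kappa_m^Q(W)\ge1/(16m)$.

{\bf Connectedness.} On the group of two elements the nontrivial character is
integrated with error at least $1/m$ for every odd $m$.

{\bf Convexity.} The invariant class of all functions
$(\log(k+1))^{-r}\cos(kx+\theta)$, $k\in\N$, $\theta\in\R$, satisfies
$\e_n(W,L_\infty)\ll n^{-r}$. Positivity of the Fej\'er kernel gives
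$$
\sum_{|k|<2m}\Bigl(1-\frac{|k|}{2m}\Bigr)
\Bigl|\frac1m\sum_{j=1}^me^{ik\xi^j}\Bigr|^2\ge2 .
$$
Therefore $\kappa_m^Q(W)\gg m^{-1/2}(\log(m+1))^{-r}$.

{\bf The condition $r>1$.} Let $W$ consist of the continuous functions in the
univariate Nikol'skii class $H^1_1$. It is classical that $\e_n(W,L_2)\ll n^{-1}$. The
class contains a fixed multiple of all shifts of all Fej\'er means of
$-\log|\sin(x/2)|$. These functions are nonnegative, have the same integral, and are
not uniformly bounded. Hence $\kappa_m^Q(W)=\infty$.

The last example does not concern entropy in the uniform norm, and our argument gives no
information on that version of the problem for $1/2\le r\le1$. We also do not know
whether the quasi-algebra property can be omitted in Theorem \ref{T2}(i). Finally, our
proof only shows that the knots exist, and it would be interesting to find an efficient
construction.

\end{document}
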